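# One-Identity Proofs of Local and Semi-Local Convergence for a Parametric Sixth-Order Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Argyros, Shakhno and Shakhov stated a local and a semi-local convergence theorem in Banach spaces for the method of Kansal et al., under generalized continuity conditions on the first derivative. We give short, self-contained proofs of both theorems in corrected form, each based on a single two-term identity. A correction is needed because one printed constant equals $-9$ for every parameter value, which makes the printed hypotheses contradictory. With the two affected coefficient bounds corrected, we obtain all assertions of both theorems for all parameter values. The printed majorizing sequence has a second defect: it cannot be bounded unless the initial point is already a solution. Our semi-local theorem also admits a sequence with smaller residual bounds, which converges under an explicit smallness condition.

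**Keywords:** three-step method; Banach space; local/semi-local convergence; majorizing sequence; generalized continuity

**MSC:** 65J15; 65H10; 47J25

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $\Omega\subset X$ be convex, and let $F:\Omega\to Y$ be Fréchet differentiable. We consider the equation

$$F(x)=0. \tag{1}$$

Kansal et al. [2] introduced a family of sixth-order methods for finite systems of this form. It depends on real parameters $a$ and $p$. Starting from $x_0\in\Omega$, it computes

$$
\begin{aligned}
y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-A_n^{-1}B_nF'(x_n)^{-1}F(x_n),\\
x_{n+1}&=z_n-V_nF'(x_n)^{-1}F(z_n),
\end{aligned}\tag{2}
$$

where, with $T_n=F'(x_n)^{-1}F'(y_n)$,

$$
\begin{aligned}
A_n&=2\left(q_5I-3q_6T_n+9q_7T_n^2-27q_8T_n^3\right),\\
B_n&=q_1I+3q_2T_n+9q_3T_n^2-27q_4T_n^3,\\
V_n&=\left(a+\tfrac52\right)I-\left(2a+\tfrac32\right)T_n+aT_n^2,
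\end{aligned}
$$

and

$$
\begin{aligned}
q_1&=54p^3-135p^2+102p-23, & q_5&=27p^3-54p^2+33p-4,\\
q_2&=-54p^3+135p^2-112p+29, & q_6&=27p^3-54p^2+35p-6,\\
q_3&=18p^3-45p^2+38p-11, & q_7&=9p^3-18p^2+11p-2,\\
q_4&=(p-1)^2(2p-1), & q_8&=p(p-1)^2.
\end{aligned}
$$

Open and closed balls are written $B(x,r)$ and $B[x,r]$.

Argyros, Shakhno and Shakhov [1] studied method (2) in Banach spaces using only $F$ and $F'$. Their Theorem 1 is local: it gives a ball of convergence around a known solution. Their Theorem 2 is semi-local: it produces a solution from data near $x_0$. We know of no other proof of these theorems. The unprimed labels $(H_j)$ and $(C_j)$ below refer to their conditions.

**Motivation**

- $(P_1)$ The local proof, formulas (14)–(28) of [1], derives and estimates a separate error identity for each substep. The semi-local proof, formulas (35)–(46), expands the substeps again.
- $(P_2)$ The quantities $e(t)$ and $\bar e_n$ of [1] are at least $|d_0|$, where
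$$d_0=q_1+3q_2+9q_3-27q_4-1=-9\qquad\text{for every }p.$$
But $(H_3)$ requires a root of $e(t)=1$, and $(C_3)$ requires $\bar e_n<1$. Read literally, both theorems are therefore vacuously true.
- $(P_3)$ Even after this is corrected, the majorizing sequence of [1] can be bounded only if $F(x_0)=0$ (Remark 2).

**Novelty**

- $(P_1')$ One identity, (8), gives all three local estimates. One identity, (12), gives both residual estimates needed for semi-local convergence. The coefficients of the method enter only through Lemma 1.
- $(P_2')$ We correct the bounds $e$ and $c$ of [1] by expanding $-A_n/8$ and $-B_n/8$. This scaling does not change the method. Every other part of the local error functions is kept.
- $(P_3')$ Distances are measured from the Newton point. This covers the recurrence of [1] and also gives one that can converge when $F(x_0)\ne0$ (Proposition 1).

The underlying ideas are classical. Comparison with a Newton step is already used in [1], one substep at a time. Splitting an error or a residual into a linearization remainder and a perturbation is the standard technique for inexact Newton methods [3]. The closest versions known to us are those of Ferreira and Gonçalves [4, Lemma 13] and Ferreira and Svaiter [5, Lemma 4.1], which treat one-step methods under different majorant conditions. Unified treatments of multistep methods appear in [6,7], and majorizing sequences are covered in [8]. No convergence result from these works is used here.

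We use only two standard facts. The first is the Banach lemma: if $\|E-I\|\le r<1$, then $E$ is invertible and $\|E^{-1}\|\le1/(1-r)$. The second is the mean value inequality [9, (8.5.1)]: if $v,w\in\Omega$, $E\in\mathcal L(X,Y)$, and $\|F'(v+\theta(w-v))-E\|\le b(\theta)$ on $[0,1]$ with $b$ continuous, then

$$\|F(w)-F(v)-E(w-v)\|\le\|w-v\|\int_0^1b(\theta)\,d\theta. \tag{3}$$

Sections 2 and 3 contain the local and semi-local results. Section 4 verifies the hypotheses in two examples, and Section 5 concludes.

## 2. Local Analysis of Convergence

The functions $g_0,g$ here and $f_0,f$ in Section 3 are nonnegative, continuous and nondecreasing on intervals starting at $0$. An expression is *defined* when all its arguments lie in the relevant intervals and all its denominators are positive. Continuity conditions are imposed wherever their right-hand sides are defined.

For $u\ge0$, put

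$$
\begin{aligned}
\hat e(u)&=\tfrac18\left(|24p-36|u+36|p-1|u^2+54|p|(p-1)^2u^3\right),\\
\hat c(u)&=\tfrac18\left(6u+18|p-1|u^2+27(p-1)^2u^3\right),\\
\kappa(u)&=\frac{\hat c(u)}{1-\hat e(u)},\qquad \omega(u)=\tfrac32u+|a|u^2.
\end{aligned}
$$

**Lemma 1.** *If $\|T_n-I\|\le u$ and $\hat e(u)<1$, then $A_n$ is invertible and*

$$\|I-A_n^{-1}B_n\|\le\kappa(u),\qquad\|I-V_n\|\le\omega(u). \tag{4}$$

**Proof.** Substituting $T_n=I+H$ and the values of $q_1,\dots,q_8$ gives

$$
\begin{aligned}
A_n&=-8I+(24p-36)H+36(p-1)H^2-54p(p-1)^2H^3,\\
B_n-A_n&=6H-18(p-1)H^2+27(p-1)^2H^3,\\
V_n&=I-\tfrac32H+aH^2.
\end{aligned}
$$

Apply the Banach lemma to $-A_n/8$ and use $I-A_n^{-1}B_n=A_n^{-1}(A_n-B_n)$. $\square$

Next, set

$$\Gamma(t)=\frac1{1-g_0(t)},\qquad G(t)=\int_0^1g(\theta t)\,d\theta,\qquad M(t)=1+\int_0^1g_0(\theta t)\,d\theta,$$

$$\Psi(t,\tau,k)=\Gamma(\tau)G(\tau)+k\,\Gamma(t)M(\tau).$$

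Let $D(t,\tau)$ be either $g(t+\tau)$ or $g_0(t)+g_0(\tau)$. The choice may differ between its two occurrences in the following definitions:

$$
\begin{aligned}
h_1(t)&=\Psi\left(t,t,\tfrac13\right),\\
h_2(t)&=\Psi\big(t,t,\kappa(u(t))\big), &&\text{where }u(t)=\Gamma(t)D(t,h_1(t)t),\\
h_3(t)&=\Psi\big(t,\tau,\Gamma(\tau)D(t,\tau)+\omega(u(t))\big)\,h_2(t), &&\text{where }\tau=h_2(t)t.
\end{aligned}\tag{5}
$$

All these functions are nondecreasing where defined. Written out, $h_1,h_2,h_3$ are exactly the functions of [1] with the corrected values $e(t)=\hat e(u(t))$ and $c(t)=\hat c(u(t))$.

Suppose:

- $(H_1')$ $F(x^*)=0$ and $B(x^*,s)\subset\Omega$ for some $x^*\in\Omega$ and $s>0$.
- $(H_2')$ For some invertible $L\in\mathcal L(X,Y)$ and all $v,w\in B(x^*,s)$,
$$\|L^{-1}(F'(v)-L)\|\le g_0(\|v-x^*\|),\qquad\|L^{-1}(F'(v)-F'(w))\|\le g(\|v-w\|).$$
- $(H_3')$ The functions $h_1,h_2,h_3$ are defined and less than $1$ on $[0,s)$.

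**Remark 1.** (i) In [1], $s=\min_j s_j$, where $s_j$ is the least positive root of $h_j=1$. Monotonicity gives $h_j<1$ on $[0,s_j)$, so this radius satisfies $(H_3')$. Conditions $(H_6)$–$(H_8)$ give $(H_1')$ and $(H_2')$. Thus no hypothesis has been added to the corrected theorem, and its radius has not been reduced.

(ii) If $g_0(0)=g(0)=0$, then $h_1(0)=\frac13$ and $h_2(0)=h_3(0)=0$. In that case $(H_3')$ holds for some $s>0$, whatever $a$ and $p$ are.

(iii) Both theorems below use only the conclusion of Lemma 1 and the monotonicity of $\kappa$ and $\omega$. They therefore also hold for any other correction of $e$ and $c$ with these properties.

**Theorem 1.** *Suppose that $(H_1')$–$(H_3')$ hold, and let $x_0\in B(x^*,s)$. Then method (2) is well defined and its iterates stay in $B(x^*,s)$. With $t_n=\|x_n-x^*\|$, we have for all $n\ge0$*

$$\|y_n-x^*\|\le h_1(t_n)t_n,\qquad\|z_n-x^*\|\le h_2(t_n)t_n,\qquad t_{n+1}\le h_3(t_n)t_n, \tag{6}$$

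*and each right-hand side is at most $t_n<s$. Moreover, $t_n\le h_3(t_0)^nt_0$, so $x_n\to x^*$.*

**Proof.** Replacing $F$ by $L^{-1}F$ does not change the iterates, so we may take $L=I$. If $\|v-x^*\|\le\tau<s$, then

$$\|F'(v)^{-1}\|\le\Gamma(\tau),\qquad\|F(v)\|\le M(\tau)\tau,\qquad\|F'(v)(v-x^*)-F(v)\|\le G(\tau)\tau. \tag{7}$$

These follow, respectively, from the Banach lemma, from (3) with $E=0$, and from (3) with $E=F'(v)$.

Suppose that $t=t_n<s$. Each substep of (2) has the form $v^+=v-WF'(x_n)^{-1}F(v)$, and

$$v^+-x^*=F'(v)^{-1}\big[F'(v)(v-x^*)-F(v)\big]+\big[F'(v)^{-1}F'(x_n)-W\big]F'(x_n)^{-1}F(v). \tag{8}$$

Hence, by (7), if $\|v-x^*\|\le\tau<s$ and $\|F'(v)^{-1}F'(x_n)-W\|\le k$, then

$$\|v^+-x^*\|\le\Psi(t,\tau,k)\,\tau. \tag{9}$$

Apply (9) to the following rows in order.

| $v^+$ | $v$ | $W$ | $\tau$ | $k$ |
|---|---|---|---|---|
| $y_n$ | $x_n$ | $\frac23I$ | $t$ | $\frac13$ |
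| $z_n$ | $x_n$ | $A_n^{-1}B_n$ | $t$ | $\kappa(u(t))$ |
| $x_{n+1}$ | $z_n$ | $V_n$ | $h_2(t)t$ | $\Gamma(\tau)D(t,\tau)+\omega(u(t))$ |

The first row gives $\|y_n-x^*\|\le h_1(t)t\le t$. Thus $\|T_n-I\|\le u(t)$ by $(H_2')$ and (7), and Lemma 1 justifies the second row.

The second row gives $\|z_n-x^*\|\le\tau:=h_2(t)t\le t$. Thus $\|F'(z_n)^{-1}F'(x_n)-I\|\le\Gamma(\tau)D(t,\tau)$, which together with (4) justifies the third row.

The third row gives $t_{n+1}\le h_3(t)t\le t$. By induction, (6) holds for all $n$. Finally, $h_3(t_n)\le h_3(t_0)<1$. $\square$

## 3. Semi-Local Analysis of Convergence

Let $N_n=x_n-F'(x_n)^{-1}F(x_n)$ be the Newton point. The scalars $\alpha_n,\beta_n,\nu_n,\gamma_n$ below correspond to $x_n,y_n,N_n,z_n$.

Start from $\alpha_0=0$ and some $\eta_0\ge0$. Given $\alpha_n$ and $\eta_n$, put

$$\beta_n=\alpha_n+\tfrac23\eta_n,\qquad\nu_n=\alpha_n+\eta_n,\qquad u_n=\frac{\bar v_n}{1-f_0(\alpha_n)},$$

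where $\bar v_n$ is either $f(\beta_n-\alpha_n)$ or $f_0(\alpha_n)+f_0(\beta_n)$. For $t\ge\nu_n$, let

$$R_n(t)=\int_0^{t-\alpha_n}f(r)\,dr+(1+f_0(\alpha_n))(t-\nu_n).$$

Continue with

$$\gamma_n=\nu_n+\kappa(u_n)\eta_n,\qquad\alpha_{n+1}=\gamma_n+\frac{(1+\omega(u_n))\lambda_n}{1-f_0(\alpha_n)},\qquad\eta_{n+1}=\frac{\mu_{n+1}}{1-f_0(\alpha_{n+1})},$$

where $\lambda_n$ and $\mu_{n+1}$ are any numbers satisfying

$$\lambda_n\ge R_n(\gamma_n),\qquad\mu_{n+1}\ge R_n(\alpha_{n+1}). \tag{10}$$

Then $\alpha_n\le\beta_n\le\nu_n\le\gamma_n\le\alpha_{n+1}$ as long as these numbers are defined.

Suppose:

- $(C_1')$ The scalar sequences are defined for all $n$, and $\alpha_n\le\ell$ for some $\ell$ in the domains of $f_0$ and $f$. Write $\ell^*=\lim\alpha_n$.
- $(C_2')$ $B[x_0,\ell^*]\subset\Omega$, and for some invertible $L\in\mathcal L(X,Y)$ and all $v,w\in B[x_0,\ell^*]$,
$$\|L^{-1}(F'(v)-L)\|\le f_0(\|v-x_0\|),\qquad\|L^{-1}(F'(v)-F'(w))\|\le f(\|v-w\|).$$
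- $(C_3')$ $\|F'(x_0)^{-1}F(x_0)\|\le\eta_0$. The inverse exists because $f_0(0)<1$.

**Remark 2.** The recurrence (30) of [1], with the corrected values $\bar e_n=\hat e(u_n)$ and $\bar c_n=\hat c(u_n)$, is the choice

$$\lambda_n=R_n(\gamma_n)+(1+f_0(\alpha_n))\eta_n,\qquad\mu_{n+1}=R_n(\alpha_{n+1})+\tfrac23(1+f_0(\alpha_n))\eta_n.$$

It satisfies (10), and $(C_1)$–$(C_6)$ then imply $(C_1')$–$(C_3')$. So Theorem 2 contains the corrected semi-local theorem of [1].

For this choice, however, $\alpha_{n+1}-\nu_n\ge\lambda_n\ge\eta_n$, and therefore

$$\eta_{n+1}\ge\mu_{n+1}\ge(\alpha_{n+1}-\nu_n)+\tfrac23\eta_n\ge\tfrac53\eta_n.$$

Boundedness of $\{\alpha_n\}$ thus forces $\eta_0=0$, and hence $F(x_0)=0$. The smaller $\lambda_n$ in formula (39) of [1] only replaces $\frac53$ by $\frac43$. For applications one should take equality in (10).

**Theorem 2.** *Suppose that $(C_1')$–$(C_3')$ hold. Then method (2) is well defined, its iterates stay in $B[x_0,\ell^*]$, and $\{x_n\}$ converges to a solution $x^*\in B[x_0,\ell^*]$ of (1). For all $n\ge0$,*

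$$
\begin{aligned}
\|y_n-x_n\|&\le\beta_n-\alpha_n, & \|z_n-y_n\|&\le\gamma_n-\beta_n,\\
\|x_{n+1}-z_n\|&\le\alpha_{n+1}-\gamma_n, & \|x^*-x_n\|&\le\ell^*-\alpha_n.
\end{aligned}\tag{11}
$$

**Proof.** Again take $L=I$. We show by induction that $\|x_n-x_0\|\le\alpha_n$ and $\|N_n-x_n\|\le\eta_n$. Both hold for $n=0$. Assume them for some $n$.

The Banach lemma gives $\|F'(x_n)^{-1}\|\le1/(1-f_0(\alpha_n))$. Since $y_n=x_n+\frac23(N_n-x_n)$,

$$\|y_n-x_n\|\le\beta_n-\alpha_n,\qquad\|N_n-y_n\|\le\nu_n-\beta_n.$$

Thus $\|y_n-x_0\|\le\beta_n$ and $\|T_n-I\|\le u_n$. By Lemma 1, $z_n$ exists and

$$\|z_n-N_n\|=\|(A_n^{-1}B_n-I)(N_n-x_n)\|\le\gamma_n-\nu_n.$$

In particular, $\|z_n-y_n\|\le\gamma_n-\beta_n$.

Now let $w$ satisfy $\|w-N_n\|\le t-\nu_n$ for some $t\le\ell^*$. Then $\|w-x_n\|\le t-\alpha_n$ and $\|w-x_0\|\le t$. The identity

$$F(w)=\big[F(w)-F(x_n)-F'(x_n)(w-x_n)\big]+F'(x_n)(w-N_n) \tag{12}$$

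and (3) give $\|F(w)\|\le R_n(t)$. We use this twice.

- For $(w,t)=(z_n,\gamma_n)$, we get $\|F(z_n)\|\le\lambda_n$. Hence $\|x_{n+1}-z_n\|\le\alpha_{n+1}-\gamma_n$ by (4).
- We may therefore take $(w,t)=(x_{n+1},\alpha_{n+1})$. This gives $\|x_{n+1}-x_0\|\le\alpha_{n+1}$ and $\|F(x_{n+1})\|\le\mu_{n+1}$. Hence $\|N_{n+1}-x_{n+1}\|\le\eta_{n+1}$ by the Banach lemma.

This completes the induction and proves the first three bounds in (11). Adding them gives $\|x_{n+1}-x_n\|\le\alpha_{n+1}-\alpha_n$. So $\{x_n\}$ is a Cauchy sequence, and its limit satisfies the fourth bound. Finally, $\|F(x_n)\|\le\mu_n\le\eta_n\le\alpha_{n+1}-\alpha_n$ for $n\ge1$, so $F(x^*)=0$ by continuity. $\square$

The next result is not needed for either theorem. It reduces $(C_1')$ to finitely many inequalities.

**Proposition 1.** *Take equality in (10). Suppose that $f_0(\ell),f(\ell)\le\varepsilon<1$ and that $\hat e(U)<1$, where $U=2\varepsilon/(1-\varepsilon)$. Put*

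$$\varphi(\sigma)=\frac{\varepsilon+(1+2\varepsilon)\sigma}{1-\varepsilon},\qquad m=\kappa(U)+(1+\omega(U))\varphi(\kappa(U)),\qquad\rho=\varphi(m).$$

*If $\rho<1$ and $(1+m)\eta_0\le(1-\rho)\ell$, then $(C_1')$ holds. In particular, if $f_0(0)=f(0)=0$, then $(C_1')$ holds for all sufficiently small $\eta_0$.*

**Proof.** Assume that $\eta_n\le\rho^n\eta_0$ and $\alpha_n\le(1-\rho^n)\ell$, as is the case for $n=0$. Then $\nu_n+m\eta_n\le(1-\rho^{n+1})\ell$. It follows that $u_n\le U$ and, for $0\le\sigma\le m$,

$$R_n(\nu_n+\sigma\eta_n)\le\big[\varepsilon(1+\sigma)+(1+\varepsilon)\sigma\big]\eta_n=(1-\varepsilon)\varphi(\sigma)\eta_n.$$

Since $R_n$ is increasing, taking $\sigma=\kappa(U)$ gives $\alpha_{n+1}\le\nu_n+m\eta_n$. Taking $\sigma=m$ then gives $\eta_{n+1}\le\rho\eta_n$, which completes the induction.

For the last assertion, note that $U$, $m$ and $\rho$ tend to $0$ with $\varepsilon$. Choose $\varepsilon>0$, then $\ell>0$, then $\eta_0$ sufficiently small. $\square$

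## 4. Numerical Examples

In both examples, $p=\frac12$ and $|a|\le1$. Thus

$$\hat e(u)=3u+\tfrac94u^2+\tfrac{27}{32}u^3,\qquad\hat c(u)=\tfrac34u+\tfrac98u^2+\tfrac{27}{32}u^3,\qquad\omega(u)\le\tfrac32u+u^2.$$

### 4.1. Example 1: A Radius of Convergence

Consider the operator from Example 5 of [1],

$$F(v)=\left(\mathrm e^{v_1}-1,\ v_2,\ \tfrac12(\mathrm e-1)v_3^2+v_3\right)^T,$$

on $\mathbb R^3$ with the maximum norm. Take $x^*=0$, $L=I$ and $s=\frac1{15}$. Since $\mathrm e^{1/15}$ and $\mathrm e-1$ are less than $1.8$, condition $(H_2')$ holds with $g_0(t)=g(t)=1.8t$. At $t=s$, the formulas (5) give successively

$$h_1<0.47,\qquad u<0.201,\qquad\hat e(u)<0.701,\qquad\kappa(u)<0.69,\qquad h_2<0.9,\qquad h_3<0.71.$$

By monotonicity, $(H_3')$ holds. Hence method (2) converges to $0$ from every point of $B(0,\frac1{15})$.

### 4.2. Example 2: A Kantorovich-Type Test

Let $L=F'(x_0)$ be invertible and put $\eta_0=\|L^{-1}F(x_0)\|$. Suppose that $L^{-1}F'$ is $K$-Lipschitz on $B[x_0,2\eta_0]\subset\Omega$ and that $K\eta_0\le\frac1{50}$.

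Take $f_0(t)=f(t)=Kt$, $\ell=2\eta_0$ and $\varepsilon=0.04$. Then

$$U=\tfrac1{12},\qquad\hat e(U)<0.27,\qquad\kappa(U)<0.097,\qquad\omega(U)<0.132,\qquad m<0.27,\qquad\rho<0.35.$$

Since $1.27<2\cdot0.65$, Proposition 1 and Theorem 2 give convergence to a solution in $B[x_0,2\eta_0]$. For instance, $F(x)=x^2-2$ with $x_0=1.4$ has $K=\frac57$ and $\eta_0=\frac1{70}$, so it passes the test. The constant $\frac1{50}$ is not claimed to be optimal.

## 5. Conclusions

Once the weights of method (2) are bounded by Lemma 1, the local theorem follows from three applications of identity (8), and the semi-local theorem from two applications of identity (12). This proves all assertions of Theorems 1 and 2 of [1] with the corrected bounds $e$ and $c$, for all $a$ and $p$. With that correction, and with equality in (10), the hypotheses hold in nontrivial examples. As in [1], the theorems concern convergence and error bounds; they do not assert order six under first-derivative conditions alone.

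## References

1. Argyros, I.K.; Shakhno, S.; Shakhov, M. Enhancing the applicability of a parametric sixth-order convergent method for solving nonlinear equations. MDPI, published 26 February 2026.
2. Kansal, M.; Cordero, A.; Bhalla, S.; Torregrosa, J.R. New fourth- and sixth-order classes of iterative methods for solving systems of nonlinear equations and their stability analysis. *Numer. Algorithms* **2021**, *87*, 1017–1060.
3. Dembo, R.S.; Eisenstat, S.C.; Steihaug, T. Inexact Newton methods. *SIAM J. Numer. Anal.* **1982**, *19*, 400–408.
4. Ferreira, O.P.; Gonçalves, M.L.N. Local convergence analysis of inexact Newton-like methods under majorant condition. arXiv:0807.3903, **2008**.
5. Ferreira, O.P.; Svaiter, B.F. A robust Kantorovich's theorem on inexact Newton method with relative residual error tolerance. arXiv:1110.3430, **2011**.
6. Argyros, M.I.; Argyros, I.K.; Regmi, S.; George, S. Generalized three-step numerical methods for solving equations in Banach spaces. *Mathematics* **2022**, *10*.
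7. Murugan, M.; Godavarma, C.; George, S.; Bate, I.; Senapati, K. Convergence analysis of a class of iterative methods: A unified approach. *Math. Model. Anal.* **2025**, *30*, 645–663.
8. Ortega, J.M.; Rheinboldt, W.C. *Iterative Solution of Nonlinear Equations in Several Variables*; Academic Press: New York, NY, USA, 1970.
9. Dieudonné, J. *Foundations of Modern Analysis*; Academic Press: New York, NY, USA, 1960.
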